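# The Value of Hustling in Repeated Zero-Sum Games with Imperfect Execution

Claude

*Autonomous unpublished manuscript*

## Abstract

A player whose execution skill is hidden can hustle, by playing below his ability. We ask what his secret is worth against an optimal opponent in $T$ rounds of a finite zero-sum game, when his skill is drawn from a continuous positive density. Depending on how the value of the stage game varies with skill, the answer is zero, of order $\ln T$, or asymptotic to an explicit multiple of $\ln^2T$. In the $\ln T$ case, if he has two actions, hustling adds nothing to the leading term exactly when the marginal value of skill never falls abruptly by more than half.

## 1 Introduction

Archibald and Shoham [2011] showed that a player can protect her long-run average payoff against an opponent of unknown execution skill. Their result leaves room for a hustler to win an unbounded total, and standard no-regret strategies only limit this total to $O(\sqrt T)$ in $T$ rounds. How much does he win when both sides play well? And does he need to hustle in order to win it?

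Suppose that his skill has a continuous positive prior density, and let $v(x)$ be the value of the stage game when his skill is known to be $x$. This function is convex and piecewise linear. We show that every finite zero-sum game falls into one of three classes.

- If $v$ is affine, the secret is worth nothing.
- If $v$ is strictly decreasing but not affine, it is worth $\Theta(\ln T)$ (Theorem 4.4).
- If $v$ decreases and then becomes constant, it is worth $(C+o(1))\ln^2T$, and we determine $C$ (Theorem 4.5).

In the second class, when the hidden player has two actions, we also find a threshold. Honest play is asymptotically optimal for him if and only if, at every kink of $v$, the two slopes differ by a factor of at most 2 (Theorem 4.6).

We begin with an example and an analysis of the stage game. We then prove the three theorems and discuss related work.

## 2 Defining the value of hustling

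Consider a wager on free throws. Before each shot, player 1 sets the stake at either $1$ or $r\le1$. She collects three times the stake on a miss and pays the stake on a hit. The shooter, player 2, can hit with probability at most $x$, where $x$ is uniform on $[1/2,1]$ and known only to him.

| | miss | hit |
|---|---|---|
| Low | $3r,\,-3r$ | $-r,\,r$ |
| High | $3,\,-3$ | $-1,\,1$ |

Figure 1: A wager with a choice of stakes

If she knew $x$, she would bet high exactly when $x<3/4$. The *value of hustling* is the expected total by which she falls short of this benchmark when both players act optimally. Part of it is the cost of learning $x$, which even an honest shooter collects. The rest comes from shots missed on purpose.

Our theorems give the following for this game.

- For $1/2\le r<1$, the value is asymptotic to $\frac34(1-r)\ln T$, and the shooter achieves this by always trying to score.
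- For $0<r<1/2$, the order is still $\ln T$, but deliberate misses strictly increase the constant.
- For $r=0$, when she may sit out, the value is asymptotic to $\frac38\ln^2T$.

## 3 Execution skill in the stage game

### 3.1 Preliminaries

We use the model of [Archibald and Shoham, 2011]. In a finite zero-sum game, player 1 has perfect skill. Player 2 has $m\ge2$ actions and skill $x\in[1/m,1]$, which confines him to the mixed strategies
$$K_x=\{y:\ y_j\ge(1-x)/(m-1)\text{ for all }j\}.$$
The extreme points of $K_x$ put probability $x$ on one action and spread the rest evenly.

We identify a mixed strategy of player 1 with its vector $g\in\mathbb R^m$ of payoffs against the $m$ actions. These vectors form a polytope $P$, the convex hull of the rows. Put $F(y)=\max_{g\in P}g\cdot y$.

The *guarantee* of any $g\in\mathbb R^m$ at skill $x$ is $\min_{y\in K_x}g\cdot y$. It equals $x\min_jg_j+(1-x)a(g)$, where $a(g)$ is the average of the entries left after one smallest entry is removed. So it is affine and nonincreasing in $x$, and it is constant only if $g$ is a constant vector. The value
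$$v(x)=\max_{g\in P}\min_{y\in K_x}g\cdot y=\min_{y\in K_x}F(y)$$
is therefore convex and nonincreasing. It is piecewise linear, since $P$ splits into finitely many polytopes on which the guarantee is linear in $g$.

Let $q_1<\dots<q_k$ be the kinks of $v$ in $(1/m,1)$. Let $\ell_0,\dots,\ell_k$ be its affine pieces, with slopes $-c_i$, so that $c_0>\dots>c_k\ge0$. Put $d_i=c_{i-1}-c_i$. Let $g^i$ be a safety (maxmin) strategy of player 1 at an interior point of piece $i$. Its guarantee lies below $v$ and touches it there, so the guarantee is $\ell_i$.

At a kink $q$, let $y^*$ be a safety strategy of player 2. The extreme points of $K_x$ are affine in $x$, so there is a vector $u$ with
$$y^*+(x-q)u\in K_x\quad\text{for all }x.\tag{1}$$
Since $q<1$, all entries of $y^*$ are positive.

Throughout, $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the game, the prior and any accuracy parameter that has been fixed.

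### 3.2 Betting against a weak opponent

**Definition 3.1.** *The game has* surplus skill *if $k\ge1$ and $c_k=0$. In that case let $q=q_k$ and $c=c_{k-1}$, let $Y=\{z:F(z)\le v(1)\}$ be the set of optimal strategies of a perfectly skilled player 2, and put*
$$J(\delta)=\min\{\mathrm{KL}(y\|z):\ y\in K_{q-\delta},\ z\in Y\}.$$

Here KL is relative entropy. When analyzing such a game, we shift and scale payoffs so that $v(1)=0$ and all entries lie in $[-1,1]$. Then $g^k=0$, so $0\in P$.

**Lemma 3.2.** *In a game with surplus skill:*

*(a) The limit $I=\lim_{\delta\downarrow0}J(\delta)/\delta^2$ exists and lies in $(0,\infty)$. The minimizers satisfy $\|y-z\|_1=O(\delta)$.*

*(b) There is $\Lambda\ge1$ such that, for every small $\delta$, some $\xi\in\Lambda\delta P$ satisfies*
$$y'\cdot\ln(1+\xi)\ge J(\delta)\,\theta/\delta\qquad\text{for all }\theta\ge\delta\text{ and }y'\in K_{q-\theta}.$$
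*The logarithm is taken entrywise.*

*Proof.* (a) The pair $(y^*-\delta u,y^*)$ is feasible, so $J(\delta)=O(\delta^2)$. For small $\delta$, any feasible pair satisfies $c\delta\le F(y)\le F(z)+\|y-z\|_1\le\|y-z\|_1$. Pinsker's inequality now gives $J(\delta)\ge c^2\delta^2/2$, and also the claim about minimizers.

Take $\delta_n\downarrow0$ along which $J(\delta)/\delta^2$ tends to its lower limit and the minimizers $(y_n,z_n)$ converge. Their limit is $(\hat y,\hat y)$ for some $\hat y\in K_q\cap Y$. For $0<t\le1$, the pair $(1-t)(\hat y,\hat y)+t(y_n,z_n)$ is feasible for $t\delta_n$. As $y,z\to\hat y$ we have $\mathrm{KL}(y\|z)=(1+o(1))\sum_j(y_j-z_j)^2/(2\hat y_j)$. Hence $J(t\delta_n)\le(1+o(1))t^2J(\delta_n)$ uniformly in $t$, and the limit exists.

(b) Let $(y,z)$ be a minimizer. Both vectors have entries bounded away from zero. Put $\xi_j=y_j/z_j-1$, so $\|\xi\|_\infty=O(\delta)$.

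The Lagrange conditions for $z$ say that $1+\xi$ is a constant vector plus a nonnegative combination of rows orthogonal to $z$. Taking the inner product with $z$ shows that the constant is 1. So $\xi$ is a nonnegative combination of rows. By Carathéodory's theorem these rows can be chosen linearly independent, and the coefficients are then $O(\delta)$. Since $0\in P$, we get $\xi\in\Lambda\delta P$.

The first-order condition for $y$ gives $y'\cdot\ln(1+\xi)\ge J(\delta)$ on $K_{q-\delta}$. Also $y^*\cdot\ln(1+\xi)\le y^*\cdot\xi\le0$. So the guarantee of $\ln(1+\xi)$ is at least $J(\delta)$ at skill $q-\delta$ and at most $0$ at skill $q$. It is affine in skill, which proves the claim. □

## 4 Repeated games with hidden skill

### 4.1 Preliminaries

Skill $x$ is drawn once from a continuous positive density $\rho$ on $[1/m,1]$ and is told to player 2 only. In round $t$, having seen all earlier actions, player 1 chooses $g_t\in P$ and player 2 draws an action $j_t$ from a distribution in $K_x$. We record her payoff as $g_t(j_t)$, which has the correct expectation.

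**Definition 4.1.** *The* loss *of a strategy $\sigma$ of player 1 against skill $x$ is*
$$R_T(\sigma,x)=Tv(x)-\inf E\sum_{t\le T}g_t(j_t),$$
*where the infimum is over the strategies of a player with skill $x$. The* value of hustling *is*
$$H_T=\inf_\sigma\int R_T(\sigma,x)\rho(x)\,dx.$$
*When player 2's safety strategies are unique, the* honest value *$H_T^0$ is defined in the same way, except that he must play his safety strategy in every round.*

Player 2 can switch to a safety strategy at any time, so
$$R_T(\sigma,x)\ge R_N(\sigma,x)\ge0\quad\text{for }N\le T.\tag{2}$$
If $v$ is affine, playing $g^0$ throughout gives $H_T=0$. From now on we assume $k\ge1$.

We use Azuma's inequality and its maximal form. If a martingale $M$ starts at 0 and has increments bounded by $b$, then for $\alpha>0$,
$$\Pr(M_t\ge\alpha t+\beta\text{ for some }t\ge0)\le e^{-2\alpha\beta/b^2}.\tag{3}$$

### 4.2 Games in which skill always matters

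#### A tracking strategy

Let $k'=k$ if $c_k>0$, and $k'=k-1$ otherwise, so that $c_{k'}>0$. Fix nondecreasing widths $w_t\ge1$, and let $\varphi(s)=\min(1,\max(0,1-s))$.

The *tracking strategy* computes after each round a *shown skill* $s_t$, defined below. For $1\le i\le k'$, put $X_{i,t}=s_t-q_i$ and $S_{i,t}=X_{i,1}+\dots+X_{i,t}$. In round $t$ it plays
$$g_t=g^{k'}+\sum_{i=1}^{k'}f_{i,t}\,(g^{i-1}-g^i),\qquad f_{i,t}=\varphi(S_{i,t-1}/w_t).$$
As $f_{i,t}$ is nondecreasing in $i$, this is a convex combination of $g^0,\dots,g^{k'}$. Let $\bar\ell_t$ be the same combination of $\ell_0,\dots,\ell_{k'}$, and define $s_t$ by $\bar\ell_t(s_t)=g_t(j_t)$.

The slope of $\bar\ell_t$ is at most $-c_{k'}$, so $s_t$ is bounded. Since $g_t\cdot y\ge\bar\ell_t(x)$ on $K_x$, we have
$$e_t:=x-E[s_t\mid\text{past}]\ge0.$$
The sum $B_t=e_1+\dots+e_t$ measures how much skill player 2 has held back. We can write $S_{i,t}=(x-q_i)t-B_t+M_t$ for a martingale $M$. Let $b$ bound the increments of $M$ and of every $S_i$.

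Since $\ell_{i-1}(s)-\ell_i(s)=-d_i(s-q_i)$, the payoff is
$$g_t(j_t)=\ell_{k'}(s_t)-\sum_{i\le k'}d_if_{i,t}X_{i,t}.\tag{4}$$
Put $Q^+_{i,n}=\sum_{t\le n}f_{i,t}X_{i,t}$ and $Q^-_{i,n}=Q^+_{i,n}-S_{i,n}$. Write $Q_i$ for $Q_i^+$ if $x>q_i$, and for $Q_i^-$ if $x<q_i$. Suppose $x$ is interior to one of the pieces $0,\dots,k'$. Then (4) gives, for any stopping time $N\le T$,
$$E\Big[Nv(x)-\sum_{t\le N}g_t(j_t)\Big]=-|v'(x)|\,EB_N+\sum_{i\le k'}d_i\,EQ_{i,N}.\tag{5}$$
The first term is what player 2 pays for holding back. The next lemma bounds what he gains.

**Lemma 4.2.** *Fix $i\le k'$ and a stopping time $N\le T$, and let $\theta=|x-q_i|>0$.*

*(a) On every play, $Q^\pm_{i,n}\le w_n/2+\sum_{t\le n}b^2/(2w_t)$.*

*(b) If $w_t=\sqrt t$, then $EQ_{i,N}\le\gamma EB_N+C_\gamma/\theta$ for every $\gamma>0$.*

*(c) If $w_t=w$ is constant, then $EQ_{i,N}\le b^2EB_N/(w\theta)+C_w/\theta^2$.*

*Proof.* We drop the index $i$. Let $\Phi_w(s)=\int_s^\infty\varphi(r/w)\,dr$. Then $\Phi_w(0)=w/2$, $\Phi_w(s)\ge\max(-s,0)$ and $0\le\partial_w\Phi_w\le1/2$. The derivative $\Phi_w'$ is $(1/w)$-Lipschitz, so
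$$f_tX_t\le\Phi_{w_t}(S_{t-1})-\Phi_{w_t}(S_t)+b^2/(2w_t).$$
Summing gives $Q_n^+\le\min(S_n,0)+w_n/2+\sum_{t\le n}b^2/(2w_t)$, which proves (a) for both signs.

Let $\tau$ be the last round $t\le N$ with $f_t>0$ if $x>q$, or with $f_t<1$ if $x<q$. If there is no such round, set $\tau=0$ and $w_0=0$. Then $Q_N=Q_\tau$. In the first case $S_\tau\le w_\tau+b$, and in the second $S_\tau\ge-b$. Either way,
$$\theta\tau\le2(B_N+M^*+w_\tau+b),\qquad M^*=\sup_t\,(|M_t|-\theta t/2).$$
By (3), $EM^*\le C/\theta$. Applying (a) at time $\tau$ proves (c).

For (b), the inequality $2\sqrt\tau\le\theta\tau/2+2/\theta$ gives $\theta\tau\le4(B_N+M^*+b)+4/\theta$. By (a), $Q_\tau\le C\sqrt\tau\le\gamma\theta\tau/4+C^2/(\gamma\theta)$. Now take expectations. □

Let $\Delta(x)$ be the distance from $x$ to $\{q_1,\dots,q_{k'}\}$, or 1 if this set is empty. Taking $\gamma=c_{k'}/(2c_0)$ gives the following.

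**Corollary 4.3.** *With $w_t=\sqrt t$, the expectation in (5) is at most*
$$-\tfrac12c_{k'}EB_N+C\min\{1/\Delta(x),\sqrt T\}.$$
*On every play, the payoff in the first $n$ rounds is at least $\sum_{t\le n}\ell_{k'}(s_t)-C\sqrt n$.*

#### The order of the value

**Theorem 4.4.** *If $v$ is strictly decreasing and not affine, then $H_T=\Theta(\ln T)$.*

*Proof.* The upper bound follows by integrating Corollary 4.3 over $x$.

For the lower bound, fix $\sigma$ and a kink $q=q_i$. For small $\theta\ge T^{-1/2}$, let the skill levels $q\pm\theta$ play $y^*\pm\theta u$ independently for $N=\lfloor\varepsilon/\theta^2\rfloor$ rounds, as (1) permits. By Pinsker's inequality, the two laws of play are within $C\sqrt\varepsilon$ in total variation.

Let $\bar g^\pm\in P$ be the two expectations of $g_t$. The two expected payoffs in round $t$ sum to
$$(\bar g^++\bar g^-)\cdot y^*+\theta(\bar g^+-\bar g^-)\cdot u\le2v(q)+C\theta\sqrt\varepsilon.$$
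But $v(q+\theta)+v(q-\theta)=2v(q)+d_i\theta$. For a small fixed $\varepsilon$, (2) gives $R_T(\sigma,q+\theta)+R_T(\sigma,q-\theta)\ge\kappa/\theta$. Integrate over $\theta$. □

### 4.3 Games with surplus skill

#### An informal analysis

A player with skill above $q=q_k$ can imitate skill $q$ at no cost. Player 1 must therefore risk little beyond what she has already won. To bet fully against skill $q-\theta$, she needs a bankroll of about $1/\theta$. By Lemma 3.2 she can grow a bankroll at exponential rate $I\theta^2$. Building one takes $\ln(1/\theta)/(I\theta^2)$ rounds, and she forgoes $c\theta$ in each. Integrating over $\theta\ge T^{-1/2}$ suggests the following result.

#### The exact asymptotics

**Theorem 4.5.** *In a game with surplus skill, with $q$, $c$ and $I$ as in Section 3.2,*
$$H_T=\Big(\frac{\rho(q)\,c}{8I}+o(1)\Big)\ln^2T.$$

*Proof.* Fix $\eta\in(0,1/5)$.

[**Lower bound**] We may assume that $\int R_T(\sigma,x)\rho(x)\,dx\le\ln^3T$. Then some $x_1\ge(1+q)/2$ has $R_T(\sigma,x_1)\le C\ln^3T$.

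Take $\delta\in[T^{-1/2+\eta},T^{-\eta}]$, and let $(y,z)$ attain $J(\delta)$. Put $L=\ln(1/\delta)$ and $N=\lfloor(1-\eta)L/J(\delta)\rfloor$. For large $T$ we have $N\le T$.

The opponents considered below ignore player 1's actions. Averaging over those actions, we may regard $W=\sum_{t\le N}g_t(j_t)$ as a function of $j_1,\dots,j_N$. Write $E_y,E_z$ and $\Pr_y,\Pr_z$ for independent play of $y$ or $z$. Since $z\in Y$, we have $E_zW\le0$.

Let $\mu$ be the law whose density with respect to $z^{\otimes N}$ is proportional to $1+\frac12\mathbf 1\{W<0\}$. Under $\mu$, action $j$ has conditional probability at least $2z_j/3$ after every history. Since $z_j\ge(1-q)/(m-1)-O(\delta)$, skill $x_1$ can play $\mu$. Therefore, by (2),
$$-C\ln^3T\le E_\mu W\le-\tfrac13E_zW^-.$$
It follows that $E_zW^+\le E_zW^-\le C\ln^3T$, and so $\Pr_z(W>1/\delta)\le C\delta\ln^3T$.

Under $y$, the log-likelihood ratio of $y^{\otimes N}$ to $z^{\otimes N}$ has mean at most $(1-\eta)L$ and variance $O(L)$. Splitting according to whether it exceeds $(1-\eta/2)L$ gives
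$$\Pr\nolimits_y(W>1/\delta)\le C/L+C\delta^{\eta/2}\ln^3T=o(1),$$
uniformly in $\delta$.

Each term of $W$ has conditional mean at most $F(y)=O(\delta)$. So the $L^2$ norm of $W^+$ under $y$ is $O(\delta N+\sqrt N)=O(L/\delta)$. By Cauchy–Schwarz, $E_yW\le o(L/\delta)$. Hence
$$R_T(\sigma,q-\delta)\ge c\delta N-E_yW\ge(1-\eta-o(1))\frac{c\ln(1/\delta)}{I\delta}.$$
The integral of $\ln(1/\delta)/\delta$ over our range is $(\frac18-\frac\eta2)\ln^2T$. Letting $\eta\to0$ proves the lower bound.

[**The strategy**] For $n\ge n_0$, where $n_0$ is large, put
$$\delta_n=(1+\eta)^{-n},\qquad L_n=\ln(1/\delta_n),\qquad t_n=\Big\lceil\frac{(1+4\eta)L_n}{I\delta_n^2}\Big\rceil.$$
Then $1+\eta\le t_{n+1}/t_n\le2$. Let $\xi_n$ be the vector of Lemma 3.2(b) for $\delta_n$.

Player 1 alternates between *probing* and *attacking*, and she numbers the probing rounds on their own clock. For each $n$ she keeps an account, which is open during the probing rounds numbered in $(\eta t_n,t_n]$. At most $m_\eta$ accounts are open at once, for some constant $m_\eta$. Account $n$ has capital $\phi_n$, initially $n^{-2}$, and a reserve $D_n$, initially 0. Its capital is capped at $\bar\phi_n=1/(m_\eta\Lambda\delta_n)$.

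- In a probing round she plays $\sum\phi_n\xi_n$, summed over the open accounts. This vector lies in $P$. After action $j$, each open account's capital is multiplied by $1+\xi_n(j)$, and any excess over $\bar\phi_n$ is moved to $D_n$.
- After probing round $t_n$ she starts *attack $n$*, a fresh run of the tracking strategy with $w_t=\sqrt t$. It continues as long as $D_n$ plus the attack's total payoff is at least 1. When it ends, possibly at once, probing resumes.

Capitals stay positive, and attack $n$ never loses more than $D_n$. Since $\sum n^{-2}\le1$, her total payoff is always at least $-1$, and so is her total from probing rounds. In particular,
$$R_T(\sigma,x)\le Tv(x)+1\quad\text{for all }x.\tag{6}$$

[**Attacks rarely end**] Let $x=q-\theta$ with $\theta\ge\delta_n$, and let play continue indefinitely. Let $A_n$ be the event that attack $n$ starts and ends. We claim that
$$\Pr(A_n)\le C\exp(-\kappa L_n\theta/\delta_n).\tag{7}$$

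Let $Z$ be the sum of $\ln(1+\xi_n(j_t))$ over the rounds in which account $n$ is open. Its terms are $O(\delta_n)$ and have conditional means at least $J(\delta_n)\theta/\delta_n$. If attack $n$ starts, there are between $(1-\eta)t_n$ and $t_n$ terms. Their conditional means then sum to at least $(1+2\eta)L_n\theta/\delta_n$, because $n_0$ is large. Since $t_n\delta_n^2=O(L_n)$, Azuma's inequality bounds the probability that the attack starts with $Z<(1+\eta)L_n$ by $\exp(-\kappa L_n\theta^2/\delta_n^2)$.

Moving an amount $a$ to the reserve lowers $\ln\phi_n$ by at most $a/\bar\phi_n$. So $\ln\bar\phi_n\ge\ln n^{-2}+Z-D_n/\bar\phi_n$. Also $\ln(n^2\bar\phi_n)\le(1+\eta/2)L_n$. Thus $Z\ge(1+\eta)L_n$ implies $D_n\ge\kappa L_n/\delta_n$.

Here $\ell_{k'}(s)=c(q-s)$. By Corollary 4.3, the attack's payoff after $t$ rounds is at least
$$c\theta t-cM_t-C\sqrt t\ \ge\ c\theta t/2-cM_t-C/\theta.$$
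By (3), given the history at its start, the attack ends with probability at most $Ce^{-\kappa\theta D_n}$. This proves (7).

[**Upper bound**] Let $\nu$ be the least $n\ge n_0$ with $\delta_n\le\theta$. The number $\Pi$ of probing rounds is at most $t_\nu+\sum_{n\ge\nu}t_{n+1}\mathbf 1_{A_n}$. By (7),
$$E\Pi\le t_\nu\Big(1+C\sum_{i\ge0}2^{i}e^{-\kappa(1+\eta)^iL_\nu}\Big).$$
The bracket is bounded, and it tends to 1 as $\theta\to0$. Similarly, the expected number of attacks is at most $\nu+C$. Applying Corollary 4.3 to each attack, cut off at round $T$, gives
$$R_T(\sigma,q-\theta)\le v(q-\theta)\,E\Pi+1+C\nu\min\{1/\Delta(q-\theta),\sqrt T\}.$$
As $\theta\to0$ we have $\delta_\nu\ge\theta/(1+\eta)$ and $\nu=O(\ln(1/\theta))$, while $\Delta(q-\theta)$ stays bounded below. So, uniformly in $T$, the right side is at most
$$(1+o(1))(1+4\eta)(1+\eta)^2\,\frac{c\ln(1/\theta)}{I\theta}.$$
We integrate this from $T^{-1/2}$ to a small constant. Larger $\theta$ contribute $O(\ln T)$. By (6), skills above $q-T^{-1/2}$ contribute $O(1)$. Letting $\eta\to0$ completes the proof. □

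The example game of [Archibald and Shoham, 2011] has rows $U=(1,3)$ and $D=(4,2)$. Here $q=3/4$, $c=2$ and $I=8/3$, so a uniform prior gives
$$H_T\sim\tfrac3{16}\ln^2T.$$
Always playing $D$ shows that $H_T^0=0$, so all of this amount is due to hustling. Their example strategy loses about $4\sqrt T$ to a perfect player who always chooses the second column. Ours loses at most a constant to him.

### 4.4 When hustling pays

We return to games in which $v$ is strictly decreasing, and take $m=2$. Then $F$ is minimized only at a pure action, since otherwise $v$ would become constant. Call this action *hit*, and let $y$ now denote its probability. By convexity $F$ is strictly decreasing, so $v=F$ on $[1/2,1]$. Player 2's unique safety strategy is $y=x$. Strategy $g^i$ pays $\ell_i(y)$ against $y$, so the shown skill $s_t$ is the indicator of a hit, whatever the widths.

**Theorem 4.6.** *Let $m=2$, and let $v$ be strictly decreasing and not affine. Put*
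$$C_0=\tfrac12\sum_{i=1}^k\rho(q_i)\,d_i\,q_i(1-q_i).$$
*Then $H_T^0\sim C_0\ln T$. If $c_{i-1}\le2c_i$ for every $i$, then also $H_T\sim C_0\ln T$. Otherwise $\liminf H_T/\ln T>C_0$.*

*Proof.* [**Upper bounds**] Let $\theta_0$ be less than half the smallest gap between the points $1/2,q_1,\dots,q_k,1$. Consider tracking with constant width $w$, and a kink $q=q_i$ with $0<\theta=|x-q|\le\theta_0$. We first show that
$$EQ_{i,T}\le EB_T+\min\{\theta T,\ w+1+1/\lambda\},\tag{8}$$
where $\lambda\sim2\theta/(q(1-q))$ as $\theta\to0$.

Let $\tilde S=\pm S_i$, with the sign of $x-q$. Under honest play, a step $\tilde X$ of $\tilde S$ has mean $\theta$, takes both signs, and satisfies $|\tilde X|\le1$. Let $\lambda>0$ solve $Ee^{-\lambda\tilde X}=1$. Taylor expansion gives the stated asymptotics. Define
$$U(s)=\begin{cases}\lambda^{-1}e^{-\lambda(s-w-1)}&s\ge w+1,\\ \lambda^{-1}+w+1-s&s\le w+1.\end{cases}$$
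This function is positive, decreasing, convex and 1-Lipschitz. It lies everywhere below the exponential in its first line.

The honest drift $EU(s+\tilde X)-U(s)$ is therefore at most 0 for $s\ge w+1$. On $s\le w+1$ it is nondecreasing in $s$, so it is at most 0 there too. For $s\le w$ it equals $-\theta$. Holding back by $e_t$ raises the drift by at most $e_t$ if $x>q$, and lowers it if $x<q$.

Let $N_w$ count the rounds $t\le T$ with $\tilde S_{t-1}\le w$. Summing the drifts gives the first inequality in each case below.

- If $x>q$, then $\theta EN_w\le U(0)+EB_T$, and $EQ_{i,T}=E\sum f_{i,t}(\theta-e_t)\le\theta EN_w$.
- If $x<q$, then $\theta EN_w\le U(0)$, and $EQ_{i,T}=E\sum(1-f_{i,t})(\theta+e_t)\le\theta EN_w+EB_T$.

Since also $N_w\le T$, this proves (8).

Substitute (8) into (5), and use Lemma 4.2(c) for the other kinks. The loss is at most
$$(d_i-c_i+C/w)\,EB_T+d_i\min\{\theta T,1/\lambda\}+C_w.$$
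If $x$ is farther than $\theta_0$ from all kinks, the loss is at most $(C/w)EB_T+C_w$. Under honest play $B_T=0$, and integration gives $H_T^0\le(C_0+o(1))\ln T$.

Now suppose $c_{i-1}\le2c_i$, that is $d_i\le c_i$, for every $i$. In each round let player 1 put weight $1-\varepsilon$ on this strategy and weight $\varepsilon$ on tracking with $w_t=\sqrt t$. Both components depend only on the sequence of hits, so their bounds can be averaged. For large $w$, the term $-\frac12\varepsilon c_kEB_T$ from Corollary 4.3 cancels $(C/w)EB_T$. Integration gives $H_T\le(C_0+C\varepsilon+o(1))\ln T$, with $C$ independent of $\varepsilon$.

[**Lower bounds**] Fix a kink $q=q_i$ and a continuous function $h:[0,1]\to[1,2]$. Let the skills $q\pm\theta$ be equally likely, and let $p_t$ be the posterior probability of $q+\theta$ before round $t$. The weaker player hits with probability $q-\theta$, and the stronger with probability $q-\theta+\theta h(p_t)$. The choice $h\equiv2$ is honest play.

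Given the past, a hit has probability $y_t=q+\theta(p_th(p_t)-1)$, so player 1 earns at most $v(y_t)$. For small $\theta$, her conditional expected loss in the round is at least $\theta\psi(p_t)$, where
$$\psi(p)=(1-p)c_{i-1}-pc_i-\max\{c_{i-1}(1-ph(p)),\ c_i(1-ph(p))\}.$$
Where $h=2$, this equals $d_i\min(p,1-p)$. We only use functions $h$ that equal 2 near the endpoints and keep $\psi>0$ on $(0,1)$.

For a large constant $A$, define $V\in C^2[0,1]$ by $V(0)=V(1)=0$ and
$$-V''(p)=\min\Big\{A,\ \frac{2\psi(p)}{(p(1-p)h(p))^2}\Big\}.$$
The martingale $p_t$ has increments $O(\theta)$ with conditional variance $(\theta p_t(1-p_t)h(p_t))^2/(y_t(1-y_t))$. By Taylor's theorem, uniformly as $\theta\to0$,
$$E[V(p_t)-V(p_{t+1})]\le\frac{\theta^2\,(E\psi(p_t)+o(1))}{q(1-q)}.$$
Sum this over $N=\lceil A/\theta^2\rceil$ rounds. If $N\le T$, then (2) gives
$$R_T(\sigma,q+\theta)+R_T(\sigma,q-\theta)\ge\frac{2q(1-q)}\theta\big(V(\tfrac12)-EV(p_{N+1})-o(1)\big).$$

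We have $V(p)\le A\min(p,1-p)$. Moreover, $E\min(p_{N+1},1-p_{N+1})$ is the error probability of the best test between the two skills. Comparing the frequency of hits with $q-\theta/2$ bounds this error by $e^{-A/2}$, by the Azuma–Hoeffding inequality. Thus $EV(p_{N+1})\le Ae^{-A/2}$. Also, as $A\to\infty$,
$$V(\tfrac12)=\int_0^1\frac{\min(p,1-p)}2\,(-V''(p))\,dp\ \longrightarrow\ \Gamma(h):=\int_0^1\frac{\min(p,1-p)\,\psi(p)}{(p(1-p)h(p))^2}\,dp.$$
Integrate over $\theta$ from $\sqrt{2A/T}$ to a small constant, and then let $A\to\infty$. The skills near $q$ contribute at least $(\rho(q)q(1-q)\Gamma(h)-o(1))\ln T$.

For $h\equiv2$ we get $\Gamma(h)=d_i/2$. Summing over kinks gives $H_T\ge H_T^0\ge(C_0-o(1))\ln T$.

Finally, suppose $d_i>c_i$ for some $i$. Where $ph\ge1$, we have $\psi=(1-p)d_i-c_ip(2-h)$. So
$$\frac{\partial}{\partial h}\frac{\psi}{h^2}\Big|_{h=2}=\frac{c_ip-d_i(1-p)}4,$$
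which is negative for $1/2<p<d_i/(d_i+c_i)$. Lowering $h$ slightly, by a continuous bump supported inside this interval, gives $\Gamma(h)>d_i/2$. Hence $\liminf H_T/\ln T>C_0$. □

In Figure 1 we have $q_1=3/4$, $c_0=4$, $c_1=4r$ and $\rho=2$, and $I=8/3$ when $r=0$. These give the claims of Section 2.

## 5 Related work

The model comes from [Archibald and Shoham, 2011], and no-regret play [Hannan, 1957] gives $H_T=O(\sqrt T)$. Bilodeau *et al.* [2023] study data drawn adaptively from an unknown convex set. They compare with the best action in hindsight, and that regret is of order $\sqrt T$ when the adversary can hold two actions tied. A player above a kink can do this, so our bounds need the comparison with $v(x)$. Charging regret to the opponent's own losses, as in (5), is a form of the self-bounding technique of [Zimmert and Seldin, 2021]. Ito *et al.* [2026] apply that technique to pure maximin payoffs in games.

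In classical repeated games of incomplete information, the hidden type determines payoffs [Aumann and Maschler, 1995]. The analogue of $H_T$ can there be of order $\sqrt T$ [Zamir, 1971], and Sandomirskiy [2018] gives conditions under which it is bounded. Ahmadi *et al.* [2026] and Su and Vlatakis-Gkaragkounis [2026] measure the gains from manipulating given learning rules. Our defender is optimal, and our hustler is limited by a private skill level. We know of no earlier determination of $H_T$, or of the threshold in Theorem 4.6.

Risking only past winnings is the principle of safe opponent exploitation [McCracken and Bowling, 2004; Ganzfried and Sandholm, 2015]. Bounded loss can be combined with $\tilde O(\sqrt T)$ regret [Even-Dar *et al.*, 2008; Kapralov and Panigrahy, 2011; Müller *et al.*, 2025]. The extra logarithm that these works pay for safety is closely related to the one in Theorem 4.5.

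Lemma 3.2(b) uses the duality between Kelly betting and relative entropy [Kelly, 1956; Grünwald *et al.*, 2024]. Spreading capital across scales follows the mixture method of [Robbins, 1970]. A player of limited skill is a source in the sense of [Santha and Vazirani, 1986], and the tilted law $\mu$ adapts an argument of [Reingold *et al.*, 2004]. Lai [1987] obtained a $\ln^2T$ Bayes risk for bandits by a similar integration over gaps. There the extra logarithm pays for exploration, whereas here every action is observed and it pays for protection.

## 6 Conclusion

For a continuous positive prior on skill, we found the order of the value of hustling in every finite zero-sum game. We found its exact constant in all games with surplus skill. For two-action opponents whose skill always matters, we determined when hustling improves on honest play to leading order.

In the $\ln T$ regime, the constant remains open when player 2 has more than two actions or when a slope falls by more than half. We have not shown that $H_T/\ln T$ converges in those cases. It would also be interesting to know what remains of the hustler's advantage when both skills are hidden.

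## References

[Ahmadi *et al.*, 2026] S. Ahmadi, A. Blum, D. Chakarov, and M. Dutz. On the power of deception in repeated games. arXiv:2607.23049, 2026.

[Archibald and Shoham, 2011] C. Archibald and Y. Shoham. Hustling in repeated zero-sum games with imperfect execution. In *Proceedings of IJCAI*, 2011.

[Aumann and Maschler, 1995] R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[Bilodeau *et al.*, 2023] B. Bilodeau, J. Negrea, and D. Roy. Relaxing the i.i.d. assumption: adaptively minimax optimal regret via root-entropic regularization. *Annals of Statistics*, 51(4), 2023.

[Even-Dar *et al.*, 2008] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72, 2008.

[Ganzfried and Sandholm, 2015] S. Ganzfried and T. Sandholm. Safe opponent exploitation. *ACM Transactions on Economics and Computation*, 3(2), 2015.

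[Grünwald *et al.*, 2024] P. Grünwald, R. de Heide, and W. Koolen. Safe testing. *Journal of the Royal Statistical Society B*, 86(5), 2024.

[Hannan, 1957] J. Hannan. Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games III*, 1957.

[Ito *et al.*, 2026] S. Ito, H. Luo, A. Maiti, T. Tsuchiya, and Y. Wu. Adversarial learning in games with bandit feedback: logarithmic pure-strategy maximin regret. arXiv:2602.06348, 2026.

[Kapralov and Panigrahy, 2011] M. Kapralov and R. Panigrahy. Prediction strategies without loss. In *Proceedings of NIPS*, 2011.

[Kelly, 1956] J. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 35, 1956.

[Lai, 1987] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15(3), 1987.

[McCracken and Bowling, 2004] P. McCracken and M. Bowling. Safe strategies for agent modelling in games. In *AAAI Fall Symposium on Artificial Multi-agent Learning*, 2004.

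[Müller *et al.*, 2025] A. Müller, J. Schneider, S. Skoulakis, L. Viano, and V. Cevher. Best of both worlds: regret minimization versus minimax play. In *Proceedings of ICML*, 2025.

[Reingold *et al.*, 2004] O. Reingold, S. Vadhan, and A. Wigderson. A note on extracting randomness from Santha–Vazirani sources. Manuscript, 2004.

[Robbins, 1970] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41(5), 1970.

[Sandomirskiy, 2018] F. Sandomirskiy. On repeated zero-sum games with incomplete information and asymptotically bounded values. *Dynamic Games and Applications*, 8, 2018.

[Santha and Vazirani, 1986] M. Santha and U. Vazirani. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33(1), 1986.

[Su and Vlatakis-Gkaragkounis, 2026] Y. Su and E.-V. Vlatakis-Gkaragkounis. No coin left behind: maximizing strategic surplus against no-regret dynamics. arXiv:2604.05129, 2026.

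[Zamir, 1971] S. Zamir. On the relation between finitely and infinitely repeated games with incomplete information. *International Journal of Game Theory*, 1, 1971.

[Zimmert and Seldin, 2021] J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22, 2021.
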